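# Exact Error Constants for an Approximate Eigensolver in Self-Consistent Field Calculations

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine the worst-case error reduction in one step of the subspace method of Hofstätter and Koch for generalized Hermitian eigenproblems, and of its extension to $q$ applications of the exact inverse of the Hamiltonian. The known estimate is asymptotic and assumes well separated eigenvalues. We prove a non-asymptotic estimate for each eigenvector, assuming that the wanted eigenvalues are smaller in modulus than the discarded ones and that the initial error satisfies an explicit smallness condition. Its constant solves a polynomial minimax problem. For $q=1$ this constant is strictly smaller than the known general one for every matrix pair. For block size at least two it is attained in the limit of small errors, for every pair and every $q$. For positive definite Hamiltonians, we also bound the angle to the wanted invariant subspace of each Ritz vector whose Ritz value lies below the discarded eigenvalues, without any remainder or smallness condition.

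**Keywords** Generalized eigenvalue problem; Iterative diagonalization; Ritz vectors; Block Krylov methods; Sharp error bounds

**Mathematics Subject Classification** 65F15, 65F08, 41A50

## 1 Introduction

In this paper, we study a subspace method which updates approximations to the $m$ lowest eigenvectors of a pair $(H,S)$ during the self-consistent field (SCF) cycle of an electronic structure computation [2]. The given block is enlarged by residuals preconditioned with $H^{-1}$, and a Rayleigh–Ritz step follows. Only one such step is taken per cycle, so its effect on each individual eigenvector matters.

In [4], Hofstätter and Koch prove that for initial errors of order $\varepsilon$,

$$\|\Delta y_{\mathrm{new},j}\|_S\le\varphi_1\Big(\frac{\lambda_j}{\lambda_{m+1}}\Big)\|\Delta y_j\|_S+O(\varepsilon^2),\qquad 
\varphi_1(t)=\begin{cases}|t|,& t\le2\sqrt2-2,\\[1mm] \dfrac{(2-t)^2}{4\sqrt{1-t}},& t\ge2\sqrt2-2.\end{cases}\tag{1}$$

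They assume simple, well separated eigenvalues with $0<|\lambda_j|<\lambda_{m+1}$ for $j\le m$, and a search space of full dimension $2m$. The remainder is not quantified, and sharpness is illustrated numerically. Their examples show that the error can increase.

Other analyses of such methods address different quantities. Sharp bounds for the Ritz values of block gradient iterations are given in [10,15]. In [7], sharp eigenvector estimates are derived for steepest ascent with a single vector, see also [5].

Refs. [1,8,13] bound the distance of eigenvectors from a whole block Krylov space by Chebyshev factors. The usual passage from this distance to the Ritz vectors costs a further factor involving spectral gaps and the norm of a residual block. Refinements of that passage can be found in [6,9].

Our aim is to find the exact constant for the computed vectors themselves. We allow $q\ge1$ applications of $H^{-1}S$ and arbitrary further search directions, and obtain the following results.

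- Under an explicit smallness condition, the additive remainder in (1) is replaced by an explicit factor $1+O(\varepsilon^2)$. No separation among the wanted eigenvalues and no rank condition on the residuals is needed.
- The constant $\varphi_1$ is replaced by a minimax value which is strictly smaller for every pair $(H,S)$. For $m\ge2$ and no further search directions, this value and its analogue for each $q$ are the exact local worst case for the given pair.
- For positive definite $H$, a companion bound for Ritz vectors with Ritz values below $\lambda_{m+1}$ holds without any remainder. Once the Chebyshev factor is at most $1/\sqrt2$, its constant is less than twice that factor, regardless of gaps and of $\|H\|$.

Several tools are classical. Comparison with a vector of the initial subspace having a prescribed spectral projection is standard for subspace iteration [11, Ch. 14]. Our basic inequality is a multiplier argument of S-procedure type [12]. Reading off a worst starting vector from the optimality conditions of a minimax problem follows Greenbaum's treatment of conjugate gradients [3]. The explicit polynomials are built by the method of Bernstein and Szegő [14].

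We stress that the analysis assumes exact arithmetic and the exact inverse of $H$. The separate estimate given in [4] for $m=1$ is not superseded.

Section 2 describes the method, Section 3 states the results, and Section 4 evaluates the constants in examples. The proofs are collected in Appendix A.

## 2 The Approximation Algorithm

Let $H,S\in\mathbb C^{n\times n}$ be Hermitian, with $H$ nonsingular and $S$ positive definite. Let

$$HX=SX\Lambda,\qquad X^*SX=I,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\quad\lambda_1\le\dots\le\lambda_n .$$

We fix $1\le m<n$, assume $\lambda_{m+1}>0$, and write $X=[X_1\ X_2]$, where $X_1$ has $m$ columns. One step of depth $q\ge1$ proceeds as follows.

- Input: $Y\in\mathbb C^{n\times m}$ with range $\mathcal Y$.
- Choose a search space $\mathcal K$ containing
$$\mathcal K_q=\mathcal Y+(H^{-1}S)\mathcal Y+\dots+(H^{-1}S)^q\mathcal Y .$$
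- Compute the Ritz pairs $(\theta,u)$, defined by $0\ne u\in\mathcal K$ and $(H-\theta S)u\perp\mathcal K$.
- Output: $S$-orthonormal Ritz vectors $y_{\mathrm{new},1},\dots,y_{\mathrm{new},m}$ for the $m$ lowest Ritz values, with span $\mathcal Y_{\mathrm{new}}$.

In [4], $Y$ is enlarged by the vectors $H^{-1}(H-\vartheta_jS)y_j$, where the Rayleigh quotients $\vartheta_j$ are nonzero for small errors. This is the case $q=1$, $\mathcal K=\mathcal K_1$.

Throughout we assume that $X_1^*SY$ is nonsingular. Then there is a unique matrix $F$ with

$$\mathcal Y=\operatorname{range}(X_1+X_2F).\tag{2}$$

Thus $x_j+X_2Fe_j$ is the vector of $\mathcal Y$ whose component in $\mathcal X=\operatorname{range}X_1$ is $x_j$, and $\|Fe_j\|$ is its error in the $S$-norm. Here $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. With angles taken in the $S$-inner product, $\|F\|=\tan\angle(\mathcal Y,\mathcal X)$.

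## 3 The Main Result

Let $\mathcal P_q$ denote the real polynomials of degree at most $q$. Let $0<|t|<1$, and let $\Sigma\subseteq[0,1]$ be a closed set containing $1$. We call a triple $(C,c,r)$ *admissible* if $C\ge0$, $t<c\le1$, $r\in\mathcal P_q$, $r(1/t)=1$, and

$$(1-ts)^2\,r(s)^2\le4C^2(c-t)\,s\,(1-cs)\qquad\text{for all }s\in\Sigma.\tag{3}$$

The least such $C$ exists, see Section A.1, and is denoted by $\Phi_q(t,\Sigma)$. We put $\Phi_q(t)=\Phi_q(t,[0,1])$. For the pair $(H,S)$ we use

$$t_j=\lambda_j/\lambda_{m+1},\qquad \Sigma=\{\lambda_{m+1}/\lambda_i:\ i>m\}.$$

**Theorem 1** *Assume that*

$$\nu:=\max_{j\le m}|t_j|<1,\qquad \delta:=\frac{2\|F\|_F^2}{(1-\nu)^{3/2}}<1 .$$

*Then $\mathcal Y_{\mathrm{new}}=\operatorname{range}(X_1+X_2F_{\mathrm{new}})$ for some $F_{\mathrm{new}}$, and*

$$\|F_{\mathrm{new}}e_j\|\le\sqrt{\frac{1+\delta}{1-\delta}}\;\Phi_q(t_j,\Sigma)\,\|Fe_j\|,\qquad j=1,\dots,m.\tag{4}$$

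*If $m\ge2$ and $\mathcal K=\mathcal K_q$, then for each $j$ there is a real matrix $D$ with $De_j\ne0$ such that $F=\varepsilon D$ gives*

$$\lim_{\varepsilon\to0}\frac{\|F_{\mathrm{new}}e_j\|}{\|Fe_j\|}=\Phi_q(t_j,\Sigma).\tag{5}$$

For positive definite $H$ there is a global version. It needs neither a small initial error nor $\lambda_m<\lambda_{m+1}$.

**Theorem 2** *Let $H$ be positive definite, and let $(\theta,u)$ be a Ritz pair from $\mathcal K$ with $\theta<\lambda_{m+1}$. Write $u=X_1p+X_2k$. Then*

$$\|k\|\le\Phi_q(\theta/\lambda_{m+1},\Sigma)\,\|Fp\|.\tag{6}$$

*In particular, $\tan\angle(u,\mathcal X)\le\Phi_q(\theta/\lambda_{m+1},\Sigma)\tan\angle(\mathcal Y,\mathcal X)$.*

To evaluate the constant, let $T_q$ and $U_{q-1}$ be the Chebyshev polynomials of the first and second kind. Set

$$\xi=\frac2t-1,\qquad T=T_q(\xi),\qquad U=U_{q-1}(\xi),$$

$$\varphi_q(t)=\begin{cases}\dfrac{2|U|}{|q+TU|},&T^2\ge2,\\[3mm]\dfrac{T^2}{\sqrt{\xi^2-1}\,|q+TU|},&T^2\le2.\end{cases}\tag{7}$$

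For $q=1$ this is the function in (1).

**Theorem 3** *Let $0<|t|<1$ and $q\ge1$.*

*(i) For every finite $\Sigma\subset(0,1]$ containing $1$, we have $\Phi_q(t,\Sigma)<\Phi_q(t)$. The supremum over these sets is $\Phi_q(t)$.*

*(ii) We have $1/|T|\le\Phi_q(t)\le\varphi_q(t)$. In particular, $\Phi_q(t)<2/T$ if $t>0$ and $T\ge\sqrt2$.*

*(iii) We have $\Phi_q(t)=\varphi_q(t)$ if $q=1$, and also if $t>0$ and $T\le4/3$.*

*(iv) Let $t>0$ and $\xi=\cosh\eta$ with $\eta>0$. Then $\Phi_q(t)>1$ if and only if $2q\sinh\eta<1+e^{-2q\eta}$.*

*(v) For fixed $t>0$, $\ \lim_{q\to\infty}T_q(\xi)\,\Phi_q(t)=8/(3\sqrt3)$.*

We now compare these results with (1). Let $\nu<1$ and $Y=X_1+\Delta Y$ with $\Delta Y=O(\varepsilon)$. Then $\|Fe_j\|\le\|\Delta y_j\|_S+O(\varepsilon^2)$, and $F_{\mathrm{new}}=O(\varepsilon)$ by (4). In the $S$-orthonormal basis $(X_1+X_2F_{\mathrm{new}})(I+F_{\mathrm{new}}^*F_{\mathrm{new}})^{-1/2}$, the projection of $H$ is $\operatorname{diag}(\lambda_1,\dots,\lambda_m)+O(\varepsilon^2)$.

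If $\lambda_j$ is simple, it follows that $y_{\mathrm{new},j}=x_j+X_2F_{\mathrm{new}}e_j+O(\varepsilon^2)$ up to a unimodular factor. Hence

$$\|\Delta y_{\mathrm{new},j}\|_S\le\Phi_q(t_j,\Sigma)\,\|\Delta y_j\|_S+O(\varepsilon^2).$$

For $q=1$, Theorem 3 gives $\Phi_1(t_j,\Sigma)<\varphi_1(t_j)$, so (1) is strictly improved for every pair. For $m\ge2$ and $\mathcal K=\mathcal K_q$, (5) shows that the new constant cannot be lowered for any pair. Together with Theorem 3, it also proves that both branches of $\varphi_1$ are optimal among bounds depending on $t_j$ alone.

## 4 Numerical Examples

The rounded values below illustrate the theorems and are not used in the proofs.

### 4.1 Example 1

In [4, Section 4.2], the data are

$$H=\operatorname{diag}(0.5,\,0.915,\,1,\,1.5,\,10000),\qquad S=I,\qquad m=2.$$

The error of the second eigenvector is observed there to grow by the factor $1.00268$, whereas (1) gives $1.00946$.

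Here $q=1$, $t=0.915$ and $\Sigma=\{1,2/3,10^{-4}\}$. Equality holds in (3) at all three points for $c\approx0.97492$ and an affine $r$ with values $0.91457$, $0.60805$, $-0.00491$. The optimality conditions (12) and (13) below hold with weights $0.3895$, $0.6084$, $0.0021$, and

$$\Phi_1(0.915,\Sigma)\approx1.00268 .$$

The observed factor is therefore the local worst case for this matrix, to all printed digits. The square roots of the weights, $(0.624,\,0.780,\,0.046)$, reproduce the direction of the starting error used in [4].

### 4.2 Example 2

Let $m\ge2$ and $\mathcal K=\mathcal K_q$. By Theorems 1 and 3, a pair with a prescribed $t_j>0$ and local error factor greater than one exists exactly when $t_j$ exceeds the following threshold.

| $q$ | 1 | 2 | 3 |
|---|---|---|---|
| threshold | 0.9126 | 0.9755 | 0.9889 |

For large $q$, the distance of the threshold from $1$ behaves like $0.102/q^2$. At the ratio of Example 1, $\varphi_2(0.915)\approx0.753$ and $\varphi_3(0.915)\approx0.532$. A second application of $H^{-1}S$ thus excludes local error growth at this ratio.

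## 5 Conclusions

We have given non-asymptotic one-step bounds for the eigensolver of [4] and its extensions to depth $q$. For $m\ge2$ and $\mathcal K=\mathcal K_q$, the constant is the exact local worst case for each pair with $\nu<1$. For $q\ge2$, we have a closed form for $\Phi_q(t)$ only when $t>0$ and $T\le4/3$, a range which contains all positive $t$ permitting error growth. Elsewhere it is characterized by (3) and enclosed by Theorem 3(ii). Inexact preconditioners are not covered.

## A Proofs of the Theorems

Section A.1 contains the basic inequality. Sections A.2 and A.3 prove the two parts of Theorem 1, and Sections A.4 and A.5 prove Theorems 2 and 3.

We use coordinates with respect to $X$ and scale so that $\lambda_{m+1}=1$. Thus $S=I$ and $H=\operatorname{diag}(\Lambda_1,A)$, where $A\ge I$ and $A^{-1}$ has spectrum $\Sigma$. We write $(p;k)$ for a vector with upper block $p$ and lower block $k$. For given $t$, put

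$$B=A-tI>0,\qquad \|k\|_B^2=\langle Bk,k\rangle .$$

### A.1 The Basic Inequality

The nonnegative numbers $(c-t)s$ and $1-cs$ have sum $1-ts$. Hence (3) and the inequality of the means give

$$|r(s)|\le C\qquad(s\in\Sigma).\tag{8}$$

If $\Sigma$ has at most $q$ points, we can let $r$ vanish on $\Sigma$, so $\Phi_q(t,\Sigma)=0$. Otherwise, admissible triples exist by Section A.5, and (8) shows that a minimizing sequence has a convergent subsequence. A limit with $c=t$ or $C=0$ would force $r\equiv0$. Thus the minimum is attained and positive.

**Proposition 1** *Let $A\ge I$ be Hermitian, and let $(C,c,r)$ be admissible for a set containing the spectrum of $A^{-1}$. If*

$$\langle Bk,k\rangle\le\operatorname{Re}\langle Bk,r(A^{-1})d\rangle,$$

*then $\|k\|\le C\|d\|$.*

*Proof* Take $A^{-1}=\operatorname{diag}(s_i)$, and put $\gamma=c-t>0$ and $b_i=1/s_i-t$. Then $b_i-\gamma=(1-cs_i)/s_i\ge0$, and (3) reads

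$$b_i^2\,r(s_i)^2\le4C^2\gamma\,(b_i-\gamma).\tag{9}$$

Consequently

$$b_i|r(s_i)|\,|k_i|\,|d_i|\le(b_i-\gamma)|k_i|^2+\gamma C^2|d_i|^2 .$$

Summing and using the hypothesis gives $\|k\|_B^2\le\|k\|_B^2-\gamma\|k\|^2+\gamma C^2\|d\|^2$. □

### A.2 Proof of the Estimate (4)

Let $V=[V_1;V_2]$ be an orthonormal basis of $\mathcal Y_{\mathrm{new}}$.

**Step 1** *We have $\|A^{1/2}V_2\|_F^2\le\delta\sqrt{1-\nu}$. In particular, $F_{\mathrm{new}}=V_2V_1^{-1}$ exists.*

*Proof* For any $W=[W_1;W_2]$ with $m$ orthonormal columns,

$$\operatorname{tr}W^*HW-\operatorname{tr}\Lambda_1=\|A^{1/2}W_2\|_F^2-\operatorname{tr}\Lambda_1(I-W_1W_1^*).$$

The matrix $I-W_1W_1^*$ is positive semidefinite with trace $\|W_2\|_F^2\le\|A^{1/2}W_2\|_F^2$. The left side therefore lies between $1-\nu$ and $1+\nu$ times $\|A^{1/2}W_2\|_F^2$.

Choose $W=[I;G](I+G^*G)^{-1/2}$ with $G=A^{-1}F\Lambda_1$. This is a basis of $H^{-1}\mathcal Y\subseteq\mathcal K$, and $\|A^{1/2}W_2\|_F\le\nu\|F\|_F$. Since $V$ minimizes the trace among orthonormal $m$-frames in $\mathcal K$,

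$$\|A^{1/2}V_2\|_F^2\le\frac{1+\nu}{1-\nu}\,\nu^2\|F\|_F^2\le\delta\sqrt{1-\nu}.$$

Thus $\|V_2\|<1$, and $V_1^*V_1=I-V_2^*V_2$ is invertible. □

Now fix $j$, and put $t=t_j$, $d=Fe_j$ and $k=F_{\mathrm{new}}e_j$.

**Step 2** *If $(0;w)\in\mathcal K$, then*

$$|\langle Bk,w\rangle|\le\delta\,\|k\|_B\|w\|_B.\tag{10}$$

*Proof* The space $\mathcal Y_{\mathrm{new}}$ is spanned by Ritz vectors. Hence $(I-VV^*)(H-tI)u\perp\mathcal K$ for every $u\in\mathcal Y_{\mathrm{new}}$. For $u=(e_j;k)$ we have $(H-tI)u=(0;Bk)$, and therefore

$$\langle Bk,w\rangle=\langle V_2^*Bk,V_2^*w\rangle .$$

The modulus of the right side is at most

$$\|A^{1/2}V_2\|^2\,\|A^{-1}B\|^{1/2}\,\|A^{-1}B^{-1}\|^{1/2}\,\|k\|_B\|w\|_B .$$

Here $\|A^{-1}B\|\le\max(1,1-t)$ and $\|A^{-1}B^{-1}\|\le1/(1-t)$. The product of these two norms is at most $1/(1-\nu)$, so Step 1 gives (10). □

**Step 3** *The estimate (4) holds.*

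*Proof* Take an admissible triple with $C=\Phi_q(t,\Sigma)$, and put $g=r(A^{-1})d$. Since $r(1/t)=1$,

$$(e_j;g)=r(H^{-1})(e_j;d)\in\mathcal K .$$

We may thus apply (10) to $w=k-g$. With $v=k-g/2$ this gives

$$\|v\|_B^2-\tfrac14\|g\|_B^2=\operatorname{Re}\langle Bk,k-g\rangle\le\tfrac\delta2\big(\|k\|_B^2+\|k-g\|_B^2\big)=\delta\big(\|v\|_B^2+\tfrac14\|g\|_B^2\big).$$

Hence $\|v\|_B\le\kappa\|g\|_B/2$, where $\kappa=\sqrt{(1+\delta)/(1-\delta)}$.

Both vectors $k_\pm=g/2\pm v/\kappa$ satisfy $\operatorname{Re}\langle Bk_\pm,k_\pm-g\rangle\le0$. Proposition 1 yields $\|k_\pm\|\le C\|d\|$. Finally,

$$k=\tfrac{\kappa+1}2\,k_+-\tfrac{\kappa-1}2\,k_-,$$

so $\|k\|\le\kappa C\|d\|$. □

### A.3 Attainment of the Constant

If $\Sigma$ has at most $q$ points, (5) follows from (4). Otherwise let $t=t_j$, and let $(C,c,r)$ be admissible with $C=\Phi_q(t,\Sigma)>0$.

**Step 4** *We have $c<1$.*

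*Proof* Suppose $c=1$. Then (3) gives $r(1)=0$. For small $\tau>0$, replace $c$ by $1-\tau^{3/2}$ and $r$ by the polynomial

$$r(s)\,\frac{1-\tau/(1-s)}{1-\tau/(1-1/t)},$$

which again has the value $1$ at $1/t$.

For $s\in\Sigma\setminus\{1\}$ we have $1/(1-s)>1>1/(1-1/t)$. The left side of (3), if nonzero, thus decreases by a relative amount of order $\tau$, while the right side changes by a relative amount $O(\tau^{3/2})$. At $s=1$ the left side is $O(\tau^2)$, and the right side is of exact order $\tau^{3/2}$.

So (3) becomes strict on the finite set $\Sigma$, contradicting the minimality of $C$. □

**Step 5** *There are distinct points $s_1,\dots,s_N\in\Sigma$ with $N\in\{q+1,q+2\}$, and weights $\alpha_i>0$, such that*

$$\text{equality holds in (3) at each }s_i,\tag{11}$$

$$\sum_i\alpha_i\frac{f(s_i)}{r(s_i)}=f(1/t)\qquad(f\in\mathcal P_q),\tag{12}$$

$$\sum_i\alpha_i\frac{(c-t)s_i}{1-cs_i}=1.\tag{13}$$

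*Proof* By Step 4, $(c,r)$ is an interior minimizer of $\max_{s\in\Sigma}h_s$, where

$$h_s(c,r)=\frac{(1-ts)^2r(s)^2}{4(c-t)s(1-cs)} .$$

No direction decreases all active $h_s$ to first order. Hence zero is a convex combination of the gradients of $\log h_s$ at active points. The parameter space has dimension $q+1$, so by Carathéodory's theorem at most $q+2$ points are needed. Let $\alpha_i>0$ be the coefficients.

Differentiation with respect to $c$ gives (13). Differentiation with respect to $r$ gives (12) for all $f$ with $f(1/t)=0$. Since (12) also holds for $f=r$, it holds on $\mathcal P_q$.

If $N\le q$, some $f\in\mathcal P_q$ would vanish at all $s_i$ but not at $1/t$, contradicting (12). □

Choose one coordinate belonging to each eigenvalue $1/s_i$ of $A$, and let $\mathcal N$ be their span. Lemma 1 below provides real vectors $d,k\in\mathcal N$, with all $N$ components nonzero, such that

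$$\|d\|=1,\qquad\|k\|=C,\qquad\langle Bk,f(A^{-1})d\rangle=f(1/t)\,\|k\|_B^2\quad(f\in\mathcal P_q).\tag{14}$$

Let $\mathcal W$ be the orthogonal complement of $Bk$ in $\mathcal N$, and put $z=(I-tA^{-1})d$.

**Step 6** *There is a real $z'\in\mathcal N$ with*

$$\mathcal W=\operatorname{span}\{A^{-l}z,\ A^{-l}z':\ 0\le l<q\}.$$

*Proof* Put $\Omega(s)=\prod_i(s-s_i)$. For $\pi\in\mathcal P_{N-1}$, the sum $\sum_i\pi(s_i)/\Omega'(s_i)$ is the coefficient of $s^{N-1}$ in $\pi$. Therefore the map

$$\pi\mapsto\Big(\frac{\pi(s_i)}{\Omega'(s_i)\,(Bk)_i}\Big)_{i=1}^N$$

takes $\mathcal P_{N-2}$ isomorphically onto the real vectors of $\mathcal W$. It carries multiplication by $s$ into multiplication by $A^{-1}$.

By (14), $A^{-l}z\in\mathcal W$ for $0\le l<q$. Let $\pi\ne0$ be the polynomial representing $z$. Then $\deg\pi\le N-1-q$, for otherwise some $s^l\pi$ with $l<q$ would have degree exactly $N-1$.

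Since $N-1-q\in\{0,1\}$, we can choose $\tilde\pi$ so that $\pi$ and $\tilde\pi$ span $\mathcal P_{N-1-q}$. Then $\pi\mathcal P_{q-1}+\tilde\pi\mathcal P_{q-1}=\mathcal P_{N-2}$. Let $z'$ be the image of $\tilde\pi$. □

**Step 7** *The limit (5) holds for a suitable $D$.*

*Proof* Choose an index $j'\le m$ different from $j$. Define

$$De_j=d,\qquad De_{j'}=(I-t_{j'}A^{-1})^{-1}z',$$

and let the other columns vanish. For $F=\varepsilon D$ and $f\in\mathcal P_q$,

$$f(H^{-1})(e_i;Fe_i)=f(1/t_i)\,(e_i;Fe_i)+\varepsilon\,\big(0;\,(f(A^{-1})-f(1/t_i)I)De_i\big).$$

Hence Step 6 gives $\mathcal K_q=\mathcal Y\oplus(\{0\}\times\mathcal W)$.

Put $k_\varepsilon=F_{\mathrm{new}}e_j$. Then $k_\varepsilon-\varepsilon d\in\mathcal W$. Taking $f=1$ in (14) shows $d-k\in\mathcal W$. Thus $w=k_\varepsilon-\varepsilon k$ belongs to $\mathcal W$. Since $Bk\perp\mathcal W$, estimate (10) gives

$$\|w\|_B^2=\langle Bk_\varepsilon,w\rangle\le\delta\,\|k_\varepsilon\|_B\|w\|_B .$$

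Here $\delta=O(\varepsilon^2)$, and $k_\varepsilon=O(\varepsilon)$ by (4). So $k_\varepsilon=\varepsilon k+O(\varepsilon^3)$, which proves (5). □

**Lemma 1** *Let $C>0$, $t<c<1$ and $r(1/t)=1$. Suppose that points $s_i\in(0,1]$ and weights $\alpha_i\ge0$ satisfy (11) and (13), and satisfy (12) for all $f$ in a set containing $r$. With $A=\operatorname{diag}(1/s_i)$ and $\gamma,b_i$ as in (9), the vectors*

$$d_i=\sqrt{\alpha_i},\qquad k_i=\frac{2\gamma C^2d_i}{b_i\,r(s_i)}$$

*satisfy (14) for these $f$.*

*Proof* Taking $f=r$ in (12) gives $\sum\alpha_i=1$. Equality in (9) gives $k_i^2=C^2\alpha_i\gamma/(b_i-\gamma)$, and (13) states that $\sum\alpha_i\gamma/(b_i-\gamma)=1$. Therefore $\|k\|=C$ and

$$\|k\|_B^2=\gamma C^2\sum_i\alpha_i\Big(1+\frac{\gamma}{b_i-\gamma}\Big)=2\gamma C^2 .$$

Finally, (12) gives $\sum b_ik_id_if(s_i)=2\gamma C^2f(1/t)$. □

This completes the proof of Theorem 1.

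### A.4 Proof of Theorem 2

Put $t=\theta\in(0,1)$, and take an admissible triple with $C=\Phi_q(t,\Sigma)$. We first show that $r$ may be chosen nondecreasing on $[1,\infty)$. Write

$$r(s)=\prod_{l=1}^q\big(1-\zeta_l(1/t-s)\big),\qquad\zeta_l\in\mathbb C .$$

For $s\in[0,1]$, the number $v=1/(1/t-s)$ lies in $J=[t,\,t/(1-t)]$, and the $l$-th factor has modulus $|v-\zeta_l|/v$. Replacing each $\zeta_l$ by the nearest point of $J$ does not increase these moduli, so the triple remains admissible. Every factor is now nonnegative and increasing on $[1,\infty)$.

Let $d=Fp$, so that $(p;d)\in\mathcal Y$. The vector $r(H^{-1})(p;d)-u$ belongs to $\mathcal K$ and is therefore orthogonal to $(H-tI)u$. This means that

$$\sum_{i\le m}(\lambda_i-t)\big(r(1/\lambda_i)-1\big)|p_i|^2+\langle Bk,r(A^{-1})d-k\rangle=0 .$$

For $i\le m$ we have $1/\lambda_i\ge1$. By the monotonicity of $r$ and $r(1/t)=1$, every term of the sum is nonpositive. Proposition 1 now gives (6). The statement about angles follows because $\theta<1$ implies $p\neq0$. □

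### A.5 Proof of Theorem 3

On $\Sigma=[0,1]$, (3) forces $r(0)=0$. Put $\mathcal P_q^0=\{f\in\mathcal P_q:f(0)=0\}$. For nodes $1\ge s_1>\dots>s_q>0$, the Lagrange basis of this space is

$$L_i(s)=\frac s{s_i}\prod_{l\ne i}\frac{s-s_l}{s_i-s_l}.$$

For $0<t<1$ it satisfies

$$(-1)^{i-1}L_i(1/t)>0,\qquad L_1(1/t)\ge1.\tag{15}$$

*Proof of (i).* Take an optimal triple for $[0,1]$ and $0<\tau<\min\Sigma$. The polynomial $r(s)(1-\tau/s)/(1-\tau t)$ has the value $1$ at $1/t$. On $\Sigma$ its modulus is at most $|r(s)|(1-\tau)/(1-\tau t)$. Since $t<1$, the strict inequality follows.

For the supremum, take optimal triples for the sets $\{i2^{-l}:1\le i\le2^l\}$ and let $l\to\infty$. By (8), a subsequence converges. Its limit satisfies (3) on $[0,1]$, and $c=t$ is impossible since $r\not\equiv0$. Hence the limiting $C$ is at least $\Phi_q(t)$. □

*Proof of (ii).* The lower bound follows from (8) and the extremal property of $T_q$.

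For the upper bound put $s=\cos^2\omega$ and $x=2s-1$, with $0\le\omega\le\pi/2$. Define

$$R=(\xi-1)U\,T_q(x)-T\,(x-1)U_{q-1}(x),\qquad E(\omega)=e^{2iq\omega}\big((\xi-1)U\cos\omega-iT\sin\omega\big).$$

The identities $T^2-1=(\xi^2-1)U^2$ and $(\xi-1)/(\xi+1)=1-t$ give

$$\sqrt s\,R=\operatorname{Re}E,\qquad |E|^2=T^2(1-c_0s),\qquad c_0=t+\frac{1-t}{T^2}\in(t,1).\tag{16}$$

The polynomial $R$ vanishes at $x=\xi$. Using $T_q'=qU_{q-1}$ and $(x^2-1)U_{q-1}'=qT_q-xU_{q-1}$, we find

$$\frac{dR}{dx}(\xi)=-\frac{q+TU}{\xi+1}.$$

This is nonzero because $|TU|>q$. Since $1-ts=(\xi-x)/(\xi+1)$, the polynomial

$$r(s)=\frac{t\,s\,R}{(q+TU)(1-ts)}\tag{17}$$

belongs to $\mathcal P_q^0$ and satisfies $r(1/t)=1$ and $r(1)=2U/(q+TU)$.

For $c_0\le c<1$, the quotient $(1-c_0s)/(1-cs)$ is largest at $s=1$. By (16), the triple $(C,c,r)$ is therefore admissible on $[0,1]$ with

$$C^2=\frac{t^2T^2(1-c_0)}{4(q+TU)^2(c-t)(1-c)} .$$

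The choice $c=c_0$ is always possible and gives the second expression in (7). If $T^2\ge2$, we may take $c=(1+t)/2$, which gives the first. □

*Proof of (iii).* If $q=1$ and $T^2\ge2$, then $\varphi_1(t)=|t|$. The only candidate is $r(s)=ts$, so (8) gives $\Phi_1(t)\ge|t|$.

In all remaining cases $t>0$ and $T\le\sqrt2$. We construct weights as in Lemma 1 for the triple $(\varphi_q(t),c_0,r)$, with $r$ from (17).

Write $\xi=\cosh\eta$, so that $\sqrt{1-t}=\tanh(\eta/2)$. The continuous argument of $E$ is

$$\chi(\omega)=2q\omega-\arctan\frac{\tan\omega}{\tanh(q\eta)\tanh(\eta/2)} .$$

We have $\chi(0)=0$ and $\chi(\pi/2)=(q-\frac12)\pi$. At $\omega_*=\arctan\sqrt{1-t}\le\eta/2$,

$$\chi(\omega_*)\le q\eta-\arctan\coth(q\eta)\le\ln(1+\sqrt2)-\arctan\sqrt2<0 .$$

Hence there are $\omega_*<\omega_1<\dots<\omega_q<\pi/2$ with $\chi(\omega_i)=(i-1)\pi$. Put $s_i=\cos^2\omega_i$ and $s_0=1$. By (16), equality holds in (3) at all these points. Moreover, $r(s_0)>0$, and $r(s_i)$ has the sign $(-1)^{i-1}$ for $i\ge1$.

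The signs of $r$ thus alternate, starting with a positive one, on each of the sets

$$\{s_1,s_2,\dots,s_q\}\qquad\text{and}\qquad\{s_0,s_2,\dots,s_q\}.$$

On either set, multiply the value of $r$ at each node by the value at $1/t$ of the corresponding Lagrange polynomial. By (15) these weights are positive. They satisfy (12) on $\mathcal P_q^0$ and sum to one. Let $M$ and $M'$ denote the left side of (13) for the first and the second set, and put $\gamma=c_0-t$.

For $i\ge1$ we have $b_i=\tan^2\omega_i+1-t\ge2(1-t)\ge2\gamma$. Hence $\gamma/(b_i-\gamma)\le1$, and $M\le1$.

For the second set, let $\alpha_0$ be the weight at $s_0$. Then

$$M'\ge\alpha_0\,\frac{c_0-t}{1-c_0}=\frac{\alpha_0}{T^2-1}.$$

If $q=1$, then $\alpha_0=1$, so $M'\ge1$. If $T\le4/3$, then (15) and $U\ge q$ give

$$\alpha_0\ge r(1)\ge\frac2{1+T}\ge\frac67>\frac79\ge T^2-1,$$

and again $M'\ge1$.

A convex combination of the two weight vectors therefore satisfies (13). Lemma 1 yields $\|d\|=1$, $\|k\|=\varphi_q(t)$, and (14) on $\mathcal P_q^0$. Applying Proposition 1 to these vectors, with an optimal triple for $[0,1]$, gives $\varphi_q(t)\le\Phi_q(t)$. □

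*Proof of (iv).* By the proof of (ii), $\Phi_q(t)$ never exceeds

$$\psi=\frac{\cosh^2q\eta}{q\sinh\eta+\sinh q\eta\,\cosh q\eta}.$$

The inequality $\psi>1$ is equivalent to $2q\sinh\eta<1+e^{-2q\eta}$. It implies $q\eta<0.7$, hence $T<4/3$. In that case $\Phi_q(t)=\psi$ by (iii). □

*Proof of (v).* Write

$$t=\frac{4\rho}{(1+\rho)^2},\qquad c=\frac{4\sigma}{(1+\sigma)^2},\qquad 0<\rho<\sigma\le1,$$

so that $T_q(\xi)\sim\rho^{-q}/2$. For $z=e^{2i\omega}$ and $s=\cos^2\omega$, the function

$$\Gamma(z)=(1+z)h(z),\qquad h(z)=\frac{(1+\rho)^2(1-\sigma z)}{2(1+\sigma)(1-\rho z)^2},$$

has modulus $\sqrt{s(1-cs)}/(1-ts)$. Thus (3) reads $|r|\le2C\sqrt{c-t}\,|\Gamma|$. Let $C_q(c)$ be the least possible $C$ for fixed $c$.

Fix $c_1\in(t,1)$. The following estimates are uniform for $t<c\le c_1$. The Taylor coefficients of $h$ are $O((l+1)\rho^l)$, and $|h|$ is bounded away from zero on the unit circle. Let $\Gamma_q$ be $1+z$ times the Taylor polynomial of $h$ of degree $q-1$, and define $f\in\mathcal P_q^0$ by

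$$f(s)=\tfrac12\big(z^{-q}\Gamma_q(z)+z^q\Gamma_q(1/z)\big),\qquad s=\frac{(1+z)^2}{4z}.$$

For $0\le\omega<\pi/2$,

$$f/|\Gamma|=\cos(2q\omega-\arg\Gamma)+O(q\rho^q).$$

The phase starts at $0$ and tends to $(q-\frac12)\pi$. Hence there are nodes $1\geq s_1>\dots>s_q>0$ with

$$f(s_i)=(-1)^{i-1}|\Gamma(z_i)|\,(1+o(1)),$$

where $z_i$ is the point corresponding to $s_i$. The point $s=1/t$ corresponds to $z=\rho$. Since $\Gamma_q(1/\rho)=O(q^2)$,

$$f(1/t)=\tfrac12\rho^{-q}\,\Gamma(\rho)\,(1+o(1)).$$

Taking $r=f/f(1/t)$ gives $2C_q(c)\sqrt{c-t}\le(1+o(1))/f(1/t)$. Conversely, by (15) every admissible triple with this $c$ satisfies

$$1=\sum_ir(s_i)L_i(1/t)\le2C\sqrt{c-t}\,(1+o(1))\sum_if(s_i)L_i(1/t),$$

and the last sum equals $f(1/t)$. Consequently,

$$T_q(\xi)\,C_q(c)=\frac{1+o(1)}{2\sqrt{c-t}\;\Gamma(\rho)}=\frac{(1+\beta)^2}{2\sqrt\beta}\,(1+o(1)),\qquad\beta=\frac{\sigma-\rho}{1-\sigma\rho}.$$

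As $c$ runs through $(t,1)$, $\beta$ runs through $(0,1)$. The function $(1+\beta)^2/(2\sqrt\beta)$ has its minimum $8/(3\sqrt3)$ at $\beta=1/3$, and tends to $2$ as $\beta\to1$.

For $c\ge c_1$, (3) gives

$$C_q(c)\ge C_q(c_1)\sqrt{\frac{c_1-t}{1-t}}.$$

Since $2>8/(3\sqrt3)$, these values of $c$ do not affect the limit of the minimum when $c_1$ is close enough to $1$. This proves (v) and completes the proof of Theorem 3. □
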